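# Logarithmic Stretching Time and Limiting Configurations in Range-Only Swarm Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze Barel's planar range-only dispersion rule, in which all agents synchronously jump half of their remaining visibility margin in independent uniform directions. Convergence was known for two agents, with an $O(\varepsilon^{-2})$ bound on the expected time to come within $\varepsilon V$ of the visibility radius $V$. We prove that every connected swarm of $n$ agents converges almost surely to an absorbing configuration. All margins are permanently at most $\varepsilon V$ after $O(\log(n/\varepsilon))$ expected rounds. We determine the worst-case expected time up to a factor $1+o(1)$ as $\varepsilon\to0$, uniformly in $n\ge3$, and the two-agent hitting time up to an additive constant. If no pair starts at distance exactly $V$, the limiting boundary edges almost surely form a spanning forest of double stars, and every margin decays with one of two explicit exponents. Every such forest occurs from a suitable initial configuration.

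## I. Introduction

An agent that senses only distances cannot choose a direction that stretches its visibility edges. It can still choose a step length that preserves them. Barel [1] showed that half of the margin to the farthest visible neighbor is the largest safe isotropic step, and studied the process in which every agent takes this step in a random direction.

For two agents, [1, Theorems 4 and 5] show that the distance converges to $V$ and reaches $(1-\varepsilon)V$ within $2/\varepsilon^2$ expected rounds. In a larger swarm, the endpoints of an edge take steps of different lengths, farthest neighbors change, and new edges appear. Both the convergence of such swarms and the description of their limits are posed as open problems in [1].

This paper solves both problems for the unmodified rule. Lengths are measured in units of $V$. Two constants govern the results:

$$
\lambda_1=\log(8-4\sqrt3)\approx0.0693,\qquad 
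\lambda_2=2\log2-\frac{4\mathsf K}{\pi}\approx0.2201, \tag{1}
$$

where $\mathsf K$ is Catalan's constant. The contributions are the following.

- **Convergence for every swarm size (Theorem 1).** Every connected swarm converges almost surely to an absorbing configuration. The expected time after which all margins stay at most $\varepsilon$ is bounded by $65+64\log n+32\log(1/\varepsilon)$.
- **The two-agent time (Theorem 2).** From initial margin $g>\varepsilon$, the expected hitting time is $\lambda_2^{-1}\log(g/\varepsilon)+O(1)$.
- **The limiting configurations (Theorem 3 and Proposition 1).** If no pair starts at distance exactly $V$, each component of the limiting boundary graph is almost surely a central edge with leaves attached. Margins decay with exponent $\lambda_2$ on the central edges and $\lambda_1$ elsewhere. Every spanning forest of this kind is attainable.
- **The sharp worst case (Theorem 4).** For $n\ge3$, an explicit formula gives the worst-case expected time up to a factor $1+o(1)$ as $\varepsilon\to0$, uniformly in $n$. In particular, both logarithmic terms in Theorem 1 are necessary.

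These claims differ in scope. The upper bounds hold for every connected initial configuration. The description of the limit excludes initial pairs at distance exactly $V$. The lower bound in Theorem 4 concerns the worst initial configuration.

## II. Related Work

Ando et al. [2] preserve visibility edges by restricting each jump, and Ji and Egerstedt [3] preserve connectedness by feedback control. Both use relative positions. The range-only model, the motion rule, and its safety are due to Barel [1], who also shows that an absorbing configuration has at least $n/2$ boundary edges. We know of no later analysis of this rule.

The closest probabilistic model is Muller's walk on spheres [4], in which a single point jumps by an amount proportional to its distance from the boundary of a fixed domain. Motoo [5] proved an $O(\log(1/\varepsilon))$ bound for convex domains. Sabelfeld [6] studied the number of steps by renewal theory, and Binder and Braverman [7] obtained sharp orders under general thickness conditions. Kyprianou, Osojnik, and Shardlow [8, Section 2] treat convex domains through a tangent half-space and a square-root supermartingale.

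Lemma 2 below adapts that supermartingale argument, and Theorem 2 follows the renewal viewpoint. Lemma 3 is a quantitative form of the classical logarithmic argument that planar Brownian motion misses points. The fixed-domain results do not cover a swarm, because each agent's domain moves with its neighbors and the agents work on widely different scales. Most of our work concerns the interaction between these scales.

## III. Model and Motion Rule

Set $V=1$ and identify the plane with $\mathbb C$. Agents $1,\dots,n$, with $n\ge2$, have positions $p_i(t)$ and distances $d_{ij}(t)$. The visibility graph $G(t)$ joins the pairs with $d_{ij}(t)\le1$, and $G(0)$ is connected. Define the *gap* of a pair, the *margin* of an agent, and its step length by

$$
x_{ij}=1-d_{ij},\qquad g_i=\min_{j\text{ adjacent to }i}x_{ij},\qquad r_i=g_i/2 .
$$

The rule of [1] is

$$
p_i(t+1)=p_i(t)+r_i(t)U_i(t),
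$$

where the $U_i(t)$ are independent and uniform on the unit circle. Every edge satisfies $r_i,r_j\le x_{ij}/2$, so no edge is lost [1, Theorem 1]. Consequently, $G(t)$ is eventually constant.

A configuration is *absorbing* if all margins vanish. For $\varepsilon\in(0,1)$, put $\ell=\log(1/\varepsilon)$ and define the hitting and settling times

$$
\tau_\varepsilon=\inf\{t:\max_i g_i(t)\le\varepsilon\},\qquad
\sigma_\varepsilon=\inf\{t:\max_i g_i(u)\le\varepsilon\text{ for all }u\ge t\}.
$$

Then $\tau_\varepsilon\le\sigma_\varepsilon$. For $n=2$, $\tau_\varepsilon$ is the hitting time studied in [1].

### A. Notation

Let $\mathcal F_t$ be generated by the directions of the rounds before $t$. Write $\mathbb E_t$ and $\Pr_t$ for conditioning on $\mathcal F_t$. Within one round we omit $t$ and mark values at time $t+1$ by a prime.

Let $\nu_{ij}=-\nu_{ji}$ be the unit vector from $p_i$ toward $p_j$, with a fixed choice if the points coincide. Put $c_{ij}=\langle U_i,\nu_{ij}\rangle$. Given $\mathcal F_t$, the pair $(c_{ij},c_{ji})$ has the law of $(\cos\theta_1,\cos\theta_2)$ for independent uniform angles. For fixed $i\ne j$, these pairs are therefore i.i.d. over time. Define

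$$
Y_1=1+\tfrac12\cos\theta_1,\qquad Y_2=1+\tfrac12(\cos\theta_1+\cos\theta_2),
$$

$$
\rho_k(s)=\mathbb E[Y_k^s],\qquad \Lambda(s)=-\log\rho_1(s).
$$

Appendix B shows that $\mathbb E[\log Y_k]=-\lambda_k$ and $\rho_1(1/2)\le63/64$. Jensen's inequality gives $\Lambda(s)>0$ on $(0,1)$ and $\Lambda(s)\le\lambda_1s$ on $\mathbb R$. Moreover, $\Lambda(s)/s\to\lambda_1$ as $s\to0$. Appendix A states the probability results that we cite.

### B. Fixed Graphs and Nondegeneracy

The *fixed-graph dynamics* use the same rule but take adjacency from a fixed graph. This graph has no isolated vertex, and its edges initially have length at most $1$. They keep this property by the triangle inequality. Lemmas 1–4 and inequalities (3)–(5) hold for both the original and the fixed-graph dynamics, with the same proofs.

A configuration is *nondegenerate* if no pair is at distance exactly $1$. Coincident agents are allowed. Nondegeneracy persists almost surely at all finite times. Indeed, given all other moves, $p_i'$ is uniform on a circle of radius $r_i\in(0,1/2]$, which meets the unit circle about $p_j'$ in at most two points.

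## IV. Convergence Guarantees for Arbitrary Swarms

**Lemma 1 (One-round comparison).** For an edge $ij$, let $\hat x_{ij}=x_{ij}+r_ic_{ij}+r_jc_{ji}$. Then

$$
(1-x_{ij})\,\hat x_{ij}\le x_{ij}'\le\hat x_{ij}.
$$

*Proof.* Drop the subscript $ij$ and put $w=r_jU_j-r_iU_i$. Then $d'=|d\nu+w|$, $|w|\le x$, and $\hat x=x-\langle\nu,w\rangle$. The upper bound follows from $d'\ge d+\langle\nu,w\rangle$. For the lower bound,

$$
2x'\ge1-d'^2\ge1-d^2-x^2-2d\langle\nu,w\rangle=2d\,\hat x. \qquad\blacksquare
$$

**Lemma 2 (Margin contraction).** For every agent $i$ and every $s\in(0,1)$,

$$
\mathbb E_t[g_i(t+1)^s]\le\rho_1(s)\,g_i(t)^s .
$$

*Proof.* Let $k$ be a farthest neighbor of $i$, with ties broken by index. Since $k$ remains a neighbor, Lemma 1 gives

$$
g_i'\le x_{ik}'\le g_i\left(1+\tfrac12c_{ik}\right)+r_kc_{ki}. \tag{2}
$$

Given $\mathcal F_t$ and $U_i$, the last term has mean zero. By concavity, the conditional mean of $(g_i')^s$ is at most $g_i^s(1+c_{ik}/2)^s$. Averaging over $U_i$ proves the claim. ∎

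Let $R_i(t)=\sum_{u\ge t}r_i(u)$ be the distance that agent $i$ has still to travel. Take $s=1/2$ in Lemma 2. Subadditivity of the square root and the inequality $g_i\le\sqrt{g_i}$ give

$$
\mathbb E_t\big[\sqrt{R_i(t)}\big]\le64\sqrt{r_i(t)}, \tag{3}
$$

$$
\mathbb E[g_i(t)]\le(63/64)^t,\qquad \mathbb E[R_i(t)]\le32\,(63/64)^t. \tag{4}
$$

Hence, almost surely, $g_i(t)\to0$ and the limits $p_i(\infty)$ exist. Call a pair $ij$ *tight* if $d_{ij}(\infty)=1$, whether or not it ever becomes an edge. A tight pair satisfies $|x_{ij}(t)|\le R_i(t)+R_j(t)$. By (4), almost surely,

$$
\sum_t|x_{ij}(t)|<\infty\quad\text{for every tight pair }ij. \tag{5}
$$

**Theorem 1 (Convergence and settling time).** For every $n\ge2$ and every connected initial configuration, the positions converge almost surely to an absorbing configuration. For all $s,\varepsilon\in(0,1)$ and integers $t\ge0$,

$$
\Pr(\sigma_\varepsilon>t)\le n\,\varepsilon^{-s}\rho_1(s)^t,\qquad
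\mathbb E[\sigma_\varepsilon]\le1+\frac{1+\log n+s\ell}{\Lambda(s)}. \tag{6}
$$

In particular, $\mathbb E[\sigma_\varepsilon]\le65+64\log n+32\log(1/\varepsilon)$.

*Proof.* The positions converge and the margins tend to zero. Every agent therefore belongs to a tight pair, so the limit is absorbing.

By Lemma 2, $g_i^s$ is a nonnegative supermartingale. The maximal inequality gives $\Pr(\sup_{u\ge t}g_i(u)>\varepsilon)\le\varepsilon^{-s}\rho_1(s)^t$, and a union bound gives the tail estimate. The bound on the mean follows from

$$
\sum_{t\ge0}\min\{1,e^{A-bt}\}\le1+\frac{1+A}{b}\qquad(A\ge0,\ b>0). \tag{7}
$$

The last assertion uses $\Lambda(1/2)\ge1/64$. ∎

**Corollary 1 (Limited expansion).** Each agent travels at most $32$ in expectation, and the geometric diameter satisfies

$$
\mathbb E\Big[\sup_t|\operatorname{diam}(t)-\operatorname{diam}(0)|\Big]\le65+64\log n .
$$

*Proof.* The first claim is contained in (4). In round $t$ the diameter changes by at most $\max_ig_i(t)$, whose mean is at most $\min\{1,ne^{-t/64}\}$. Apply (7). ∎

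## V. Two-Agent Hitting Time

For $n=2$, both margins equal $g=1-d_{12}$.

**Theorem 2 (Two-agent time).** There is an absolute constant $C$ such that, for $n=2$ and $0<\varepsilon<g(0)$,

$$
\frac{\log(g(0)/\varepsilon)}{\lambda_2}-C\le\mathbb E[\tau_\varepsilon]\le\frac{\log(g(0)/\varepsilon)}{\lambda_2}+\frac1{\lambda_2^2}.
$$

*Proof.* Put $b=\log(g(0)/\varepsilon)$ and $\delta_t=\log(g(t+1)/g(t))$. The variables $X_t=-\log\big(1+(c_{12}(t)+c_{21}(t))/2\big)$ are i.i.d. with mean $\lambda_2$. Lemma 1 gives $\delta_t\le-X_t$, so $\tau_\varepsilon$ is at most the first time their partial sum exceeds $b$. Appendix B shows that $\mathbb E[(X_0^+)^2]\le1$. Lorden's inequality now gives the upper bound.

If $g\le1/2$, Lemma 1 gives $\mathbb E_t[\delta_t]\ge-\lambda_2-2g$. If $g>1/2$, use instead $g'/g\ge1-|U_1-U_2|/2$, whose right side has an integrable logarithm. In both cases,

$$
\mathbb E_t[\delta_t]\ge-\lambda_2-C_0\,g(t)
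$$

for an absolute constant $C_0$. Since $\delta_t\le\log2$, the quantities $\mathbb E_t|\delta_t|$ are uniformly bounded. As $\mathbb E[\tau_\varepsilon]<\infty$, Fubini's theorem and (4) yield

$$
-b\ge\mathbb E\Big[\sum_{t<\tau_\varepsilon}\delta_t\Big]\ge-\lambda_2\mathbb E[\tau_\varepsilon]-64C_0 . \qquad\blacksquare
$$

For coincident agents and $\varepsilon=0.03$, the upper bound is less than $37$ rounds. The bound in [1] is about $2222$, and the numerical estimate there is about $9.5$.

## VI. Limiting Configurations

Let $\Gamma$ be the graph of tight pairs, that is, the boundary graph of the limiting configuration. An edge of a tree is *central* if it shares an endpoint with every other edge. A *double star* is a tree with a central edge. This includes single edges and ordinary stars.

**Theorem 3 (Limit structure and exact exponents).** Suppose the initial configuration is connected and nondegenerate. Then the following hold almost surely.

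(a) The limiting positions are distinct, and every component of $\Gamma$ is a double star. In particular, $\Gamma$ has between $n/2$ and $n-1$ edges.

(b) Each component has a central edge whose two endpoints satisfy $t^{-1}\log g_i(t)\to-\lambda_2$. Every other agent satisfies $t^{-1}\log g_i(t)\to-\lambda_1$.

We assume nondegeneracy throughout this section. The proof first shows that an agent cannot be tight with two agents that are both much slower than it. It then identifies the central edges, and finally shows that every remaining agent is a leaf.

### A. Avoiding Points and Corners

**Lemma 3 (Anti-concentration).** Let $\alpha_1,\dots,\alpha_n$ be real and not all zero, and let $z$ be an $\mathcal F_t$-measurable point. Put

$$
Z(u)=\sum_i\alpha_ip_i(u)-z,\qquad m=\max\Big\{|Z(t)|,\ \max_i|\alpha_i|r_i(t)\Big\}>0 .
$$

For $\eta\in(0,1)$,

$$
\Pr\nolimits_t\big(|Z(\infty)|\le\eta m\big)\le\frac{64n}{\log(1/\eta)}.
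$$

In particular, $Z(\infty)\ne0$ almost surely.

*Proof.* For a uniform unit vector $U$, we have $\mathbb E\log|w+rU|=\log\max\{|w|,r\}$. Integrate the directions one at a time, starting with the latest round. In round $t$, integrate last the direction of an agent that maximizes $|\alpha_i|r_i(t)$. This gives $\mathbb E_t[\log(|Z(u)|/m)]\ge0$ for every $u>t$.

Since $\log(1+y)\le\sqrt y$, for all $u\ge t$,

$$
\log\frac{|Z(u)|}{m}\le Q:=\sum_i\sqrt{|\alpha_i|R_i(t)/m}.
$$

By (3), $\mathbb E_t[Q]\le64n$. The reverse Fatou lemma gives $\mathbb E_t[\log(|Z(\infty)|/m)]\ge0$. The negative part of this logarithm therefore has conditional mean at most $64n$. Apply Markov's inequality. ∎

**Lemma 4 (Corner exclusion).** Almost surely, whenever $j,a,b$ are distinct and both $ja$ and $jb$ are tight,

$$
\liminf_{t\to\infty}\frac{g_a(t)+g_b(t)}{|x_{ja}(t)|}>0 .
$$

*Proof.* Apply Lemma 3 to $p_a-p_b$ and to $p_a+p_b-2p_j$. It shows that $0<d_{ab}(\infty)<2$ almost surely when both pairs are tight. It suffices to work, for each integer $k\ge2$, on the event $A_k$ that both pairs are tight and $2/k\le d_{ab}(\infty)\le2-2/k$.

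If $0<|v-w|<2$, the unit circles about $v$ and $w$ meet at

$$
z_\pm(v,w)=\frac{v+w}{2}\pm\mathrm i\,\frac{w-v}{|w-v|}\sqrt{1-|w-v|^2/4}.
$$

These maps have a Lipschitz constant $L$, with respect to the sum of the displacements of $v$ and $w$, on the set where $1/k\le|v-w|\le2-1/k$.

Suppose that, at time $t$,

$$
1/k\le d_{ab}(t)\le2-1/k\quad\text{and}\quad g_a(t)+g_b(t)\le\delta\,|x_{ja}(t)|. \tag{8}
$$

Put $z_\pm=z_\pm(p_a(t),p_b(t))$. Both points lie on the unit circle about $p_a(t)$, so $|p_j(t)-z_\pm|\ge|x_{ja}(t)|$. On $A_k$, the point $p_j(\infty)$ lies within $L(R_a(t)+R_b(t))$ of one of them.

Distinguish whether $L(R_a(t)+R_b(t))$ exceeds $\eta|x_{ja}(t)|$. Inequality (3) and Lemma 3 give

$$
\Pr\nolimits_t(A_k)\le128\sqrt{L\delta/\eta}+\frac{128n}{\log(1/\eta)} .
$$

Choose $\eta$ and then $\delta>0$ so that the right side is at most $1/2$. By Lévy's zero–one law, $\Pr_t(A_k)\to1$ almost surely on $A_k$. Hence (8) fails there for all large $t$. Its first condition holds for all large $t$, so its second condition fails. ∎

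### B. Formation of the Central Edges

In this subsection the dynamics have a fixed graph. For an edge $e=ab$, let $\mathcal N(e)$ be the set of edges that share exactly one endpoint with $e$. Note that $|\mathcal N(e)|\le2n$.

Call $e$ *mutual* at time $t$ if $g_a(t)=g_b(t)=x_e(t)$. Call it a *core edge* if

$$
\sum_t\frac{x_e(t)}{x_f(t)}<\infty\qquad\text{for every }f\in\mathcal N(e).
$$

Its endpoints are then *core agents*. Core edges are pairwise disjoint. Each is mutual at all large times and is therefore tight.

**Lemma 5 (Capture of mutual edges).** Almost surely, every edge that is mutual infinitely often is a core edge.

*Proof.* Since $\lambda_2>\lambda_1$, the product $\rho_2(s)\rho_1(-s)$ has negative right derivative at $s=0$. Fix $s\in(0,1)$ and $\delta\in(0,1/2)$ such that

$$
\kappa:=\rho_2(s)\,\rho_1(-s)\,(1-\delta)^{-2s}<1 .
$$

Because $\kappa>\rho_2(s)$, we can fix $B>0$ with $\rho_2(s)\big(B+2n(4/\delta)^s\big)\le\kappa B$. For $e=ab$, define

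$$
W_e=x_e^s\Big(B+\sum_{f\in\mathcal N(e)}x_f^{-s}\Big).
$$

*Step 1: small values of $W_e$ contract.* Suppose $W_e\le\delta^s$. Then $x_e\le\delta x_f$ for every $f\in\mathcal N(e)$. In particular $e$ is mutual, and

$$
x_e'\le x_e\big(1+\tfrac12(c_{ab}+c_{ba})\big). \tag{9}
$$

Consider $f=ak\in\mathcal N(e)$; edges at $b$ are treated in the same way. Put $\gamma=r_k/x_f\le1/2$. Since $r_a\le\delta x_f/2$ and $1+\gamma c_{ka}\ge1/2$,

$$
\hat x_f\ge(1-\delta)\,x_f\,(1+\gamma c_{ka}).
$$

If $x_f\le\delta$, Lemma 1 gives $x_f'\ge(1-\delta)\hat x_f$. If $x_f>\delta$, then $x_f'\ge x_f-r_k-r_a\ge\delta/4$. In either case,

$$
(x_f')^{-s}\le(1-\delta)^{-2s}x_f^{-s}(1+\gamma c_{ka})^{-s}+(4/\delta)^s. \tag{10}
$$

The right sides of (9) and (10) are independent given $\mathcal F_t$. The function $\gamma\mapsto\mathbb E[(1+\gamma\cos\theta_1)^{-s}]$ is even and convex, so it is at most $\rho_1(-s)$ on $[0,1/2]$. Summing over $f$ and using the choice of $B$ gives $\mathbb E_t[W_e']\le\kappa W_e$.

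Let $\zeta$ be the first time $u\ge t$ with $W_e(u)>\delta^s$. The maximal inequality for the stopped process gives $\Pr_t(\zeta<\infty)\le\delta^{-s}W_e(t)$. Moreover,

$$
\mathbb E_t[W_e(u)\mathbf 1_{\{u<\zeta\}}]\le\kappa^{u-t}W_e(t).
$$

Thus $\sum_uW_e(u)<\infty$ almost surely on $\{\zeta=\infty\}$. On that event, $x_e/x_f\le(x_e/x_f)^s\le W_e$ from time $t$ on. Hence

$$
\Pr\nolimits_t(e\text{ is a core edge})\ge1-\delta^{-s}W_e(t). \tag{11}
$$

*Step 2: a mutual edge can reach a small value in one round.* Suppose only that $e$ is mutual, and condition also on $U_a$ and $U_b$. For $f=ak\in\mathcal N(e)$, put $D=|p_k-p_a'|\le1-x_f/2$. Then

$$
(d_f')^2=D^2+r_k^2+2Dr_k\cos\psi_f
$$

for a uniform angle $\psi_f$. Fix $\eta\in(0,1)$ with $2n\Pr(\cos\theta_1>1-\eta)\le1/2$. With conditional probability at least $1/2$, we have $\cos\psi_f\le1-\eta$ for every $f\in\mathcal N(e)$.

On this event, replace $\cos\psi_f$, $D$, and $r_k$ by $1-\eta$, $1-x_f/2$, and $x_f/2$. This gives $(d_f')^2\le1-\eta x_f/2$, and hence $x_f'\ge\eta x_f/4\ge\eta x_e/4$.

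Fix $h\in(0,1)$ with $h^s\big(B+2n(4/\eta)^s\big)\le\delta^s/2$. Inequality (9) holds for every mutual edge, so $x_e'\le hx_e$ with probability at least $q=\Pr(Y_2\le h)>0$. Therefore $W_e'\le\delta^s/2$ with probability at least $q/2$.

By (11), $\Pr_t(e\text{ is a core edge})\ge q/4$ whenever $e$ is mutual at time $t$. Lévy's zero–one law completes the proof. ∎

**Lemma 6 (Leaves).** Almost surely, the following holds. If $a$ lies on a core edge $e$ and $f=aj\ne e$ is a tight edge, then $j$ belongs to no tight pair other than $f$.

*Proof.* Fix $f=aj$ and an agent $i\notin\{a,j\}$. Put $\gamma_t=r_j(t)/x_f(t)\le1/2$. On the event in the statement, $\sum_tg_a/x_f<\infty$, and $\sum_tx_f<\infty$ by (5). Lemma 1 then gives

$$
\log\frac{x_f(t+1)}{x_f(t)}=\log\big(1+\gamma_tc_{ja}(t)\big)+\beta_t,\qquad\sum_t|\beta_t|<\infty, \tag{12}
$$

because $\beta_t=O(x_f+g_a/x_f)$ for large $t$.

Let $k=k(t)$ be the farthest neighbor of $i$ used in (2). On the whole probability space, define

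$$
\xi_t=\log\big(1+\tfrac12c_{ik}\big)+\frac{(r_k/g_i)\,c_{ki}}{1+\frac12c_{ik}}-\log(1+\gamma_tc_{ja}).
$$

Since $r_k\le x_{ik}/2=g_i/2$, we have $|\xi_t|\le3$. The first term has conditional mean $-\lambda_1$, and the second has conditional mean zero. By (B.1), $\mathbb E_t[\log(1+\gamma_tc_{ja})]\ge-\lambda_1$. Hence $\mathbb E_t[\xi_t]\le0$.

Because $i\ne k$ and $i\ne j$, the mean of $\xi_t$ given $\mathcal F_t$ and $U_i$ equals $\log(1+c_{ik}/2)$ plus an $\mathcal F_t$-measurable term. The conditional variance of $\xi_t$ is therefore at least $\operatorname{Var}(\log Y_1)>0$. The oscillation property in Appendix A, applied to $\xi_t-\mathbb E_t[\xi_t]$, gives

$$
\liminf_{t\to\infty}\sum_{u<t}\xi_u=-\infty\quad\text{almost surely}.
$$

By (2) and the concavity of the logarithm, the sum of the first two terms of $\xi_t$ is at least $\log(g_i'/g_i)$. On the event in the statement, (12) now yields

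$$
\log\frac{g_i(t)}{x_f(t)}\le\sum_{u<t}\xi_u+O(1).
$$

Thus $\liminf g_i/x_f=0$. Since also $g_a/x_f\to0$, Lemma 4 shows that $ji$ is not tight. ∎

**Lemma 7 (Separation of core edges).** Almost surely, no tight pair joins two different core edges.

*Proof.* Fix disjoint edges $a\bar a$ and $b\bar b$ and a time $t$. From their positions at time $t$, run two separate two-agent systems driven by the original directions. Let $P_a$ and $P_b$ be the limits of $a$ and $b$ in these systems. Given $\mathcal F_t$, these limits are independent, and Lemma 3 shows that their laws have no atoms.

Distinct unit circles share at most two points. The atomless law of $P_a$ therefore gives positive mass to at most countably many unit circles. Almost surely $P_b$ is not the center of one of them, so $\Pr_t(|P_a-P_b|=1)=0$.

If both edges are mutual from time $t$ on, then $p_a(\infty)=P_a$ and $p_b(\infty)=P_b$. A countable union over $t$ and the edges proves the lemma. ∎

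### C. The Limiting Forest

*Proof of Theorem 3.* For each $u$, consider the fixed-graph dynamics with graph $G(u)$, started from the positions at time $u$ and driven by the same directions. The original process eventually coincides with one of these countably many processes. It is therefore enough to treat a fixed graph.

Lemma 3, applied to $p_i-p_j$, shows that the limits are distinct. Let $\pi_t(i)$ be a farthest neighbor of $i$. For all large $t$, each edge $\{i,\pi_t(i)\}$ is tight, because margins tend to zero while non-tight edges have positive limiting gaps. By Lemma 5, for all large $t$ every mutual edge is a core edge. Fix a time $t$ with both properties.

Let $i_0$ be a non-core agent and put $i_{m+1}=\pi_t(i_m)$. Then

$$
g_{i_{m+1}}\le x_{i_mi_{m+1}}=g_{i_m},
$$

with equality exactly when this edge is mutual. There are finitely many agents, so the sequence reaches a mutual edge and hence a core agent.

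Let $i_m$ be the first core agent in the sequence. By Lemma 6, the only tight pair containing $i_{m-1}$ is $i_{m-1}i_m$. If $m\ge2$, then $i_{m-2}i_{m-1}$ would be a second one. Hence $m=1$. Each non-core agent thus belongs to exactly one tight pair, which is an edge to a core agent. Together with Lemma 7, this proves (a), with the core edges as central edges.

For a core edge $e=ab$, Lemma 1 gives

$$
\log\frac{x_e(t+1)}{x_e(t)}=\log\big(1+\tfrac12(c_{ab}(t)+c_{ba}(t))\big)+o(1).
$$

The strong law of large numbers gives the exponent $\lambda_2$. A non-core agent $j$ with tight edge $f$ has $g_j=x_f$ for all large $t$. Then (12) holds with $\gamma_t=1/2$, and the strong law gives the exponent $\lambda_1$. ∎

**Corollary 2 (Two possible speeds).** Under the assumptions of Theorem 3, as $\varepsilon\to0$,

$$
\frac{\tau_\varepsilon}{\log(1/\varepsilon)}\longrightarrow
\begin{cases}1/\lambda_2\approx4.54,&\text{if }\Gamma\text{ is a perfect matching},\\ 1/\lambda_1\approx14.42,&\text{otherwise},\end{cases}
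$$

almost surely and in $L^1$. The same holds for $\sigma_\varepsilon$. For odd $n$, the limit is $1/\lambda_1$.

*Proof.* The sequence $\max_ig_i(t)$ is positive. By Theorem 3, it decays with exponent $\lambda_2$ in the first case and $\lambda_1$ in the second. This gives almost-sure convergence, and the tail bound in (6) gives uniform integrability. ∎

**Proposition 1 (Every forest occurs).** Let $F$ be a graph on the agents whose components are double stars, and let $\eta>0$. There is a connected nondegenerate initial configuration for which $\Pr(\Gamma=F)\ge1-\eta$.

The proof starts the swarm near a realization of $F$ and applies (3) and (11). Appendix C gives the construction.

## VII. Worst-Case Stretching Time

Let $H(n,\varepsilon)$ be the supremum of $\mathbb E[\tau_\varepsilon]$ over all connected initial configurations, and define

$$
T(n,\varepsilon)=\inf_{0<s<1}\frac{\log n+s\log(1/\varepsilon)}{\Lambda(s)} .
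$$

The bounds $\Lambda(s)\le\lambda_1s$ and $\Lambda(1/2)\ge1/64$ give

$$
\frac{\log n+\ell}{\lambda_1}\le T(n,\varepsilon)\le64\log n+32\ell. \tag{13}
$$

**Theorem 4 (Sharp worst-case time).**

$$
\lim_{\varepsilon\to0}\ \sup_{n\ge3}\left|\frac{H(n,\varepsilon)}{T(n,\varepsilon)}-1\right|=0 .
$$

The same holds when $H$ is defined with $\sigma_\varepsilon$ in place of $\tau_\varepsilon$.

The lower bound uses agents whose only neighbor is immobile. Relative to that neighbor, such an agent follows the *anchored walk*

$$
z_{t+1}=z_t+\tfrac12y_tU(t),\qquad y_t=1-|z_t|,\qquad z_0=\mathrm i(1-y_0).
$$

This is one agent of the fixed-graph dynamics on a three-agent path whose other edge has length $1$. In particular, (3) applies and $y_t\to0$ almost surely. By Lemma 1, there are i.i.d. copies $X_t$ of $-\log Y_1$ such that

$$
-X_t+\log(1-y_t)\le\log(y_{t+1}/y_t)\le-X_t. \tag{14}
$$

Define

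$$
S=\{z:0.9\le|z|\le1,\ |\arg z-\pi/2|\le1/4\},\qquad I(v)=\sup_{s\in\mathbb R}\,[\Lambda(s)-sv].
$$

For $v\in[0,\lambda_1]$, the supremum may be restricted to $s\in[0,1]$, because the bracket is nonpositive elsewhere.

**Lemma 8 (Slow confined trajectories).** For every $\eta>0$, there are $y_0\in(0,0.1)$ and $c>0$ such that, for all $v\in[0,\lambda_1]$ and integers $t\ge0$,

$$
\Pr\big(z_u\in S\text{ and }y_u\ge ce^{-vu}\text{ for all }u\le t\big)\ge c\,e^{-t(I(v)+\eta)} .
$$

Appendix D proves the lemma by applying Cramér's theorem to blocks of rounds.

*Proof of Theorem 4.* Write $T=T(n,\varepsilon)$. Fix $\delta\in(0,1/2)$ and choose $s_0\in(0,1)$ with $s_0/\Lambda(s_0)<(1+\delta)/\lambda_1$.

*Upper bound.* If $\log n\ge1/\delta$, then (6) gives $\mathbb E[\sigma_\varepsilon]\le1+(1+\delta)T$. Otherwise, (6) with $s=s_0$ and (13) give $\mathbb E[\sigma_\varepsilon]\le C_\delta+(1+\delta)T$. By (13), $T\to\infty$ uniformly in $n$.

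*Construction for the lower bound.* Let $k=\lceil(n-2)/5\rceil\ge n/15$. Place $n-k\ge2$ agents at $0,1,\dots,n-k-1$ on the real axis. Their margins are zero, so they never move. Place the other agents at $4j+\mathrm i(1-y_0)$ for $0\le j<k$. The points $4j$ are occupied, since $4(k-1)\le n-k-1$.

Each mobile agent stays within distance $1$ of its anchor $4j$. The mobile agents therefore never see one another, and they evolve independently. For $z\in S$ and every nonzero integer $m$,

$$
|z-m|^2\ge0.81+m^2-|m|/2>1 .
$$

Hence each mobile agent follows an anchored walk, with margin $y_t$, for as long as that walk stays in $S$.

By the choice of $s_0$, there is $b>0$ such that $T\le(1+\delta)\ell/\lambda_1$ whenever $\log n\le b\ell$.

*Case 1: $\log n\le b\ell$.* By (3), we can fix $y_0>0$ so small that the anchored walk stays in $S$ forever with probability at least $1-\delta$. By (14) and the strong law, $t^{-1}\log y_t\to-\lambda_1$ almost surely. Thus, for all sufficiently small $\varepsilon$, independently of $n$,

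$$
\mathbb E[\tau_\varepsilon]\ge(1-2\delta)(1-\delta)\frac{\ell}{\lambda_1}\ge\frac{(1-2\delta)(1-\delta)}{1+\delta}\,T .
$$

*Case 2: $\log n>b\ell$.* By (13), $T\le A\log n$ with $A=64+32/b$. Put $v=\ell/T\in(0,\lambda_1]$. The definition of $T$ gives $T\Lambda(s)\le\log n+s\ell$ on $[0,1]$, so $T\,I(v)\le\log n$.

Apply Lemma 8 with $\eta=\delta/(2A)$ and $t=\lfloor(1-\delta)T\rfloor$. For small $\varepsilon$, we have $ce^{-vt}\ge c\,\varepsilon^{1-\delta}>\varepsilon$. Each mobile agent therefore keeps its margin above $\varepsilon$ through time $t$ with probability at least $c\,n^{-1+\delta/2}$. By independence,

$$
\Pr(\tau_\varepsilon\le t)\le\exp\big(-c\,n^{\delta/2}/15\big).
$$

This tends to zero uniformly, because $n>\varepsilon^{-b}$. Hence $\mathbb E[\tau_\varepsilon]\ge(1-2\delta)T$ for small $\varepsilon$.

Since $\delta$ is arbitrary and $\tau_\varepsilon\le\sigma_\varepsilon$, both assertions follow. ∎

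## VIII. Discussion and Limitations

### A. Interpretation of the Results

The experiments in [1] show that the final diameter depends strongly on the initial topology. In contrast, the upper bounds on time and the two decay exponents are the same for all topologies. Even a complete visibility graph, if initially nondegenerate, ends with at most $n-1$ fully stretched edges.

Rapid convergence also limits dispersion. By Corollary 1, the expected gain in diameter is $O(V\log n)$. A final diameter of order $nV$ must therefore be inherited almost entirely from the initial placement.

### B. Scope of the Assumptions

Nondegeneracy cannot be dropped from Theorem 3, since an equilateral triangle of side $V$ is absorbing. The excluded initial configurations have Lebesgue measure zero. The supremum in Theorem 4 ranges over all connected configurations, and our lower-bound construction contains edges of length exactly $V$. The sharp constant is asserted only as $\varepsilon\to0$.

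As in [1], sensing is exact, motion is synchronous, and collisions are ignored. We do not compute the probability of a given forest from a given initial configuration.

## IX. Conclusion

The range-only rule brings every connected swarm to an absorbing limit, and all margins settle to at most $\varepsilon V$ within $O(\log(n/\varepsilon))$ expected rounds. For $n\ge3$, the optimized bound is asymptotically exact in the worst case as $\varepsilon\to0$. From nondegenerate starts, the boundary graphs that can occur with positive probability are precisely the spanning forests of double stars. The distribution of this forest and the effect of sensing noise remain open.

## Appendix A: Probability Tools

The first three results are standard martingale facts; see [9, Chapter 4].

**Maximal inequality.** A nonnegative supermartingale satisfies $\Pr_t(\sup_{u\ge t}M_u>a)\le M_t/a$ for $a>0$.

**Lévy's zero–one law.** If an event $A$ is determined by the full sequence of directions, then $\Pr_t(A)\to\mathbf 1_A$ almost surely.

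**Oscillation.** A martingale with uniformly bounded increments almost surely either converges to a finite limit or has lower limit $-\infty$ and upper limit $+\infty$. If the conditional variances of its increments are bounded below by a positive constant, the second alternative holds. Indeed, the absolute increment then exceeds a fixed positive number with conditional probability bounded below. By the conditional Borel–Cantelli lemma, this happens infinitely often.

**Lorden's inequality [10].** Let $X_0,X_1,\dots$ be i.i.d. with finite mean $\mu>0$, and let $N$ be the first $t$ with $\sum_{u<t}X_u>b$, where $b\ge0$. The expected overshoot is at most $\mathbb E[(X_0^+)^2]/\mu$. By Wald's identity,

$$
\mathbb E[N]\le b/\mu+\mathbb E[(X_0^+)^2]/\mu^2 .
$$

**Cramér's lower bound [11, Theorem 2.2.3].** Let $\bar X_m$ be the mean of $m$ i.i.d. copies of a real random variable $X$. For every open interval $J$,

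$$
\liminf_{m\to\infty}\frac1m\log\Pr(\bar X_m\in J)\ge-\inf_{v\in J}\ \sup_{a\in\mathbb R}\big(av-\log\mathbb E[e^{aX}]\big).
$$

For $X=-\log Y_1$, the inner supremum is $I(v)$.

## Appendix B: Evaluation of the Constants

We use the classical integrals

$$
\frac1{2\pi}\int_0^{2\pi}\log(1+\gamma\cos\theta)\,d\theta=\log\frac{1+\sqrt{1-\gamma^2}}{2}\qquad(|\gamma|\le1) \tag{B.1}
$$

and $\int_0^{\pi/2}\log(1+\sin\psi)\,d\psi=2\mathsf K-\frac\pi2\log2$. Taking $\gamma=1/2$ gives $\mathbb E[\log Y_1]=-\lambda_1$.

If $\phi$ and $\psi$ are independent uniform angles, then so are $\phi+\psi$ and $\phi-\psi$ modulo $2\pi$. Thus $Y_2$ has the law of $1+\cos\phi\cos\psi$, and

$$
\mathbb E[\log Y_2]=\mathbb E\Big[\log\frac{1+|\sin\psi|}{2}\Big]=\frac{4\mathsf K}{\pi}-2\log2=-\lambda_2 .
$$

For $|y|\le1$, the binomial series gives $\frac12(\sqrt{1+y}+\sqrt{1-y})\le1-y^2/8$. Taking $y=\frac12\cos\theta_1$ and averaging yields $\rho_1(1/2)\le63/64$.

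Finally, $Y_2=\cos^2(\theta_1/2)+\cos^2(\theta_2/2)$, and $|\cos(\theta_1/2)|$ has the increasing density $\varphi(a)=2/(\pi\sqrt{1-a^2})$ on $[0,1)$. For $0<u\le1$, scaling gives

$$
\Pr(Y_2\le u)=u\iint_{a,b\ge0,\ a^2+b^2\le1}\varphi(\sqrt u\,a)\,\varphi(\sqrt u\,b)\,da\,db\le u\Pr(Y_2\le1)=\frac u2 .
$$

For $X=-\log Y_2$, it follows that $\mathbb E[(X^+)^2]\le\int_0^\infty ye^{-y}\,dy=1$.

## Appendix C: Realizing a Prescribed Forest

We prove Proposition 1. Root each component of $F$, and place the agents one at a time at distinct points, parents before children.

Place each root after the first at distance less than $1$ from an earlier agent, avoiding all unit circles about earlier agents. Place each child on the unit circle about its parent, avoiding the unit circles about all other earlier agents. This excludes only finitely many points of the parent's circle.

The resulting configuration is connected, and its pairs at distance $1$ are exactly the edges of $F$. Choose $\mu\in(0,1]$ such that $|x_{ij}|\ge\mu$ for every other pair.

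Let $0<h<\mu/16$, and choose a central edge in each component. Keeping all edge directions and one endpoint of each chosen edge fixed, shorten the chosen edges to $1-h^2$ and the other edges of $F$ to $1-h$. No agent moves by more than $2h$. The new configuration is connected and nondegenerate, and every margin is at most $h$.

Run the fixed-graph dynamics with its visibility graph. Every chosen edge has $W_e(0)\le Bh^{2s}+2nh^s$. By (3) and (11), with probability tending to $1$ as $h\to0$, no agent travels more than $\mu/4$ and every chosen edge is a core edge.

On this event, every pair outside $F$ keeps the sign of its gap and satisfies $|x_{ij}(t)|\ge\mu/4$ at all times. The original and fixed-graph dynamics therefore coincide, and $\Gamma\subseteq F$. The chosen edges are tight. Every other edge of $F$ has an endpoint of degree one in $F$, and that endpoint belongs to some tight pair. Hence $\Gamma=F$. ∎

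## Appendix D: Slow Confined Trajectories

We prove Lemma 8. The function $I$ is convex and finite on $(-\log\frac32,\log2)$, so it is continuous there. Choose $\omega\in(0,0.1)$ such that $|I(w)-I(v)|\le\eta/2$ whenever $v\in[0,\lambda_1]$ and $|w-v|\le2\omega$. Put

$$
J_+=(v+\omega,v+2\omega),\qquad J_-=(v-2\omega,v-\omega).
$$

As $v$ ranges over $[0,\lambda_1]$, each of these intervals contains one of finitely many intervals $(j\omega/2,(j+1)\omega/2)$ with $j\in\mathbb Z$. Cramér's bound therefore provides a single integer $m$ such that

$$
\Pr(\bar X_m\in J_\pm)\ge2e^{-m(I(v)+\eta)}\qquad\text{for all }v\in[0,\lambda_1]. \tag{D.1}
$$

Choose $y_0>0$ so small that $\bar y=e^{2m}y_0$ satisfies $m\bar y\le0.1$ and $-\log(1-\bar y)\le\omega$. Put $\Delta_u=\log(y_u/y_0)+vu$. Call a time $u$ *regular* if

$$
|\Delta_u|\le m\quad\text{and}\quad|\arg z_u-\pi/2|\le1/8 .
$$

Time $0$ is regular. Consider a block of $m$ rounds that starts at a regular time $u$.

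*Bounds within the block.* Each round multiplies the margin by a factor in $[1/2,3/2]$. Hence

$$
e^{-2m}y_0e^{-vw}\le y_w\le\bar y\qquad(u\le w\le u+m).
$$

The modulus of the walk is then at least $0.9$, and each round changes its argument by at most $\bar y$. The total change is at most $0.1$, so the walk stays in $S$ throughout the block.

*Controlling the margin.* Require the block mean of the $X_w$ to lie in $J_+$ if $\Delta_u\ge0$, and in $J_-$ otherwise. By (14), $\Delta_{u+m}-\Delta_u$ lies in $(-3m\omega,-m\omega)$ in the first case and in $(0,2m\omega)$ in the second. In both cases, $|\Delta_{u+m}|\le m$.

*Controlling the angle.* Require also that the net change of argument be nonpositive if $\arg z_u\ge\pi/2$, and nonnegative otherwise. Reflection in the line through $0$ and $z_u$ preserves the law of the block and every $X_w$, and it reverses this change. The second requirement therefore reduces the probability by a factor of at most $2$.

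When both requirements hold, $u+m$ is regular. By (D.1), this has conditional probability at least $e^{-m(I(v)+\eta)}$. Iterate over $\lceil t/m\rceil$ blocks and use $I(v)\le I(0)$. The lemma follows with

$$
c=\min\{e^{-2m}y_0,\ e^{-m(I(0)+\eta)}\}. \qquad\blacksquare
$$
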